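# ESTIMATING A REGRESSION FUNCTION BY LEAST ABSOLUTE DEVIATIONS

Claude

*Autonomous unpublished manuscript*

> Rates of convergence for least absolute deviations estimators are usually derived under a bound on the supremum norm of the regression functions or on the leverage of the design points. We show that convex classes need no such bound. If entropy calculations give least squares a certain rate under Gaussian errors, uniformly over the class, then least absolute deviations has this rate in $L_1$-norm and in Huber's loss as soon as the errors have a first moment. This follows from an inequality that assumes no moments and is sharp for every error distribution. Without the uniformity, the estimator can be inconsistent on a cone where least squares is nearly parametric. In linear regression with $d$ parameters and symmetric errors of finite variance, its squared $L_2$-error is within a factor $\log^2 d$ of that of least squares for every design. For some designs a factor $\log d$ is lost.

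*AMS subject classifications.* 62G08, 62G35, 62J05.
*Key words and phrases.* Convexity, entropy, least absolute deviations, leverage, rates of convergence.

**1. Introduction.** Let

$$y_k=g_0(x_k)+\varepsilon_k,\qquad k=1,\dots,n,$$

where the design points are fixed, the errors are independent and $g_0$ lies in a given class $\mathscr G$. We identify a function with the vector of its values at the design points. We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the usual norms on $\mathbb R^n$, $B$ for the Euclidean unit ball, and $\|g\|_n=|g|/\sqrt n$. The least absolute deviations (LAD) estimator $\hat g$ minimizes $|y-g|_1$ over $\mathscr G$. Throughout we assume that $\mathbb P(\varepsilon_k>0)=\mathbb P(\varepsilon_k<0)=\frac12$ and that, for some $\kappa\in(0,\frac12]$,

$$\mathbb P(0<\varepsilon_k\le a)\ge\kappa a,\qquad \mathbb P(-a\le\varepsilon_k<0)\ge\kappa a,\qquad 0<a\le1. \tag{1}$$

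Van de Geer (1990) derived a rate $\delta_n$ for least squares from the local entropy of $\mathscr G$, and showed that for cones the same rate holds for LAD. The second result has the proviso

$$|g-g_0|_\infty\le A(1+c_n\|g-g_0\|_n),\qquad g\in\mathscr G, \tag{2}$$

with $c_n\delta_n\to0$. Least squares needs nothing of this kind. In linear regression the proviso says that $d$ times the largest leverage tends to zero, which forces $d^2/n\to0$.

Later work has related conditions. These restrict the size of the regressors [Pollard (1991), He and Shao (2000), Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019)], exclude nearly sparse vectors from $\mathscr G$ [d'Orsi, Novikov and Steurer (2021)], or impose a local Bernstein inequality [Chinot, Lecué and Lerasle (2020)]. We ask whether the Euclidean geometry of $\mathscr G$ alone determines a rate for LAD.

Let $\psi(t)=t^2$ for $|t|\le1$ and $\psi(t)=2|t|-1$ otherwise, and put $\Psi(v)=\sum_k\psi(v_k)$. Let $w(A)=\mathbb E\sup_{v\in A}\langle z,v\rangle$, with $z$ standard normal in $\mathbb R^n$. Suppose that $\mathscr G$ is closed and convex, and that $r=\sqrt n\,\delta_n\ge1$ satisfies

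$$w\big((\mathscr G-\mathscr G)\cap rB\big)\le r^2. \tag{3}$$

Under Gaussian errors, (3) gives least squares the rate $\delta_n$ at every $g_0$ [see Chatterjee (2014)]. Up to a constant factor in $\delta_n$, it follows from van de Geer's entropy condition when that condition holds uniformly in $g_0$. Our main result implies that

$$\mathbb E\min\{\Psi(\hat g-g_0),H\}\le Cr^2\mu(H),\qquad 1\le H\le\infty, \tag{4}$$

where $C$ depends only on $\kappa$ and

$$\mu(H)=1\vee\max_k\mathbb E\min\{|\varepsilon_k|,H\}.$$

With bounded first moments, $\mathbb E\Psi(\hat g-g_0)/n$ is therefore of order $\delta_n^2$. Cauchy errors cost one logarithm. No condition like (2) is involved.

The following example shows that the entropy at the single point $g_0$ is not enough.

EXAMPLE. Let $\mathscr G$ be the cone $\{g:\ g_1\ge\frac12\sum_{k\ge2}|g_k|\}$, let $g_0=0$, and let the errors be standard normal. On $\mathscr G$ we have $|g|_1\le3|g|$. Hence the least squares estimator has Euclidean norm at most $3|\varepsilon|_\infty$, and its rate is $(\log n/n)^{1/2}$. On the other hand,

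$$|\varepsilon-g|_1\ge-\varepsilon_1+\sum_{k\ge2}\big(\tfrac12|g_k|+|\varepsilon_k-g_k|\big)\ge-\varepsilon_1+\tfrac12\sum_{k\ge2}|\varepsilon_k|.$$

With probability tending to one equality is attainable, and it requires $g_k=\varepsilon_k$ for all $k\ge2$. So LAD interpolates the noise and is inconsistent even in $L_1$.

The proof of (4) has three ingredients. As a function of $y_k$ alone, the fitted value $\hat g_k$ is the projection of $y_k$ on an interval. This reduces the problem to the correlation between $\hat g$ and the signs of the errors. Next we average $\hat g$ over the sizes of the errors. The average stays in $\mathscr G$, and it can be clipped at a multiple of $\mu(H)$ with little loss of correlation. Finally, clipping a convex subset of a $\Psi$-ball leaves a set whose width is controlled by (3).

Sections 2 and 3 contain the geometric part of the argument. The main theorem is in Section 4 and examples are in Section 5. Section 6 treats the $L_2$-error in linear regression, where a reflection argument gives a bound valid for all designs.

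**2. The entropy of a convex class and of its differences.** Let $N(u,A)$ be the smallest number of Euclidean balls of radius $u$ that cover $A$. A set is *$u$-separated* if its points are at distances greater than $u$. Let $M(u,A)$ be the largest size of a $u$-separated subset of $A$, so that $N(u,A)\le M(u,A)\le N(u/2,A)$.

We use Dudley's entropy bound, Sudakov's minoration, the Sudakov–Fernique comparison and Gaussian concentration in their standard forms [see Ledoux and Talagrand (1991)]. The value of $C$ may change from line to line.

DEFINITION. For a compact convex set $K$, the *uniform local entropy* is

$$e_K(u)=\sup_{g\in K}\log M\big(u,K\cap(g+5uB)\big).$$

It is nonincreasing in $u$, because $(K-g)/u$ shrinks as $u$ grows. We write $\Delta=K-K$. The first lemma adapts the covering argument of Ruzsa (1999). Sums of separated sets are used in a similar way by Artstein, Milman and Szarek (2004).

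LEMMA 2.1. *For each $u>0$ there is a finite set $S\subset\Delta$ with $\log\operatorname{card}S\le2e_K(u)$ and*

$$\Delta\subset S+\tfrac12\Delta+3uB.$$

PROOF. Let $f_1,\dots,f_N\in K$ satisfy $f_i-f_j\notin\frac14\Delta+\frac54uB$ for $i\ne j$. Let $Y$ be a largest $5u$-separated subset of $K$. The $N\operatorname{card}Y$ points $(4f_i+g)/5$, $g\in Y$, lie in $K$ and are $u$-separated. The balls of radius $5u$ around $Y$ cover $K$, so $N\le\exp e_K(u)$.

For a maximal family we have $K\subset\{f_i\}+\frac14\Delta+\frac54uB$. Take $S=\{f_i-f_j\}$. □

The second lemma connects (3) with entropy conditions.

LEMMA 2.2. *For all $R>0$,*

$$w(\Delta\cap RB)\le CR\int_0^1\Big[\sup_{g\in K}\log N\big(uR,K\cap(g+RB)\big)\Big]^{1/2}du.$$

PROOF. Lemma 2.1 with $u=s/12$ gives

$$N(3s/4,\Delta)\le\exp\{2e_K(s/12)\}\,N(s,\Delta). \tag{5}$$

The sum of an $s$-separated subset of $\Delta\cap2sB$ and a $5s$-separated subset of $\Delta$ is an $s$-separated subset of $2\Delta$. Applying (5) eleven times, we obtain

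$$M(s,\Delta\cap2sB)\le\frac{M(s/2,\Delta)}{M(5s,\Delta)}\le\frac{N(s/4,\Delta)}{N(5s,\Delta)}\le\exp\{22e_K(s/48)\}.$$

For $g\in\Delta$, the set $\Delta\cap(g+2sB)$ is contained in $g+2(\Delta\cap sB)$. It can therefore be covered by $\exp\{22e_K(s/96)\}$ balls of radius $s$ with centers in $\Delta$. By iteration,

$$\log N(2^{-j}R,\Delta\cap RB)\le22\sum_{i=1}^je_K(2^{-i}R/96).$$

Dudley's bound and the monotonicity of $e_K$ now give

$$w(\Delta\cap RB)\le C\sum_{i\ge1}2^{-i}R\,e_K(2^{-i}R/96)^{1/2}\le C\int_0^{R/5}e_K(u)^{1/2}\,du.$$

For $u\le R/5$ we have $e_K(u)\le\sup_g\log N(u/2,K\cap(g+RB))$. □

**3. Clipped processes.** The function $\psi$ is even, convex and 2-Lipschitz. It satisfies $\psi(at)\le a\psi(t)$ for $0\le a\le1$ and $\psi(at)\le a^2\psi(t)$ for $a\ge1$. For $T\ge1$,

$$\min(t^2,T^2)\le T\psi(t),\qquad |v|_\infty\le1\vee\Psi(v),\qquad |v|^2\le(1\vee|v|_\infty)\Psi(v). \tag{6}$$

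Let $[v]_T$ be the vector with coordinates $\max\{-T,\min(v_k,T)\}$.

A set on which $\Psi\le R^2$ may have Euclidean radius of order $R^2$. If the set is convex, its behaviour at the much smaller radius $R$ still controls its clipped version.

LEMMA 3.1. *Let $K$ be compact and convex, with $\Psi\le R^2$ on $K$. For $T\ge1$,*

$$\mathbb E\sup_{v\in K}\langle z,[v]_T\rangle\le C_0\sqrt T\,w(\Delta\cap RB),$$

*where $C_0$ is a universal constant.*

PROOF. Put $\omega=w(\Delta\cap RB)$. Take $S$ from Lemma 2.1 with $u=R/5$. By Sudakov's minoration,

$$\log\operatorname{card}S\le2\log M(R/5,\Delta\cap RB)\le C\omega^2/R^2.$$

Every $v\in\Delta$ can be written as $s+v'/2+f$ with $s\in S$, $v'\in\Delta$ and $|f|\le R$. Since $f=v-s-v'/2\in3\Delta$, we have $f\in3(\Delta\cap RB)$. Repeating the decomposition, we find for any fixed $v_0\in K$ that

$$K\subset v_0+\mathscr S+6(\Delta\cap RB),\qquad \mathscr S=\Big\{\sum_{j\ge0}2^{-j}s_j:\ s_j\in S\Big\}.$$

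Let $X$ be a centered Gaussian process on $\mathbb R^n$ with covariance $T^2\sum_k\exp\{-(s_k-s_k')^2/T^2\}$. The variance of $X(s)-X(s')$ lies between $\sum_k\min\{(s_k-s_k')^2,T^2\}$ and twice this sum. Hence

$$\big|[v_0+s+f]_T-[v_0+s'+f']_T\big|^2\le8\,\mathbb E\{X(s)-X(s')\}^2+2|f-f'|^2.$$

By the Sudakov–Fernique comparison, the expectation in the lemma is at most $C(\mathbb E\sup_{\mathscr S}X+\omega)$.

Two elements of $\mathscr S$ with the same first $j$ terms differ by $2^{2-j}v$ for some $v\in\Delta$. Convexity gives $\Psi(v/2)\le R^2$, so $\Psi(2^{2-j}v)\le64\cdot2^{-j}R^2$. By (6), $\mathscr S$ is a union of $(\operatorname{card}S)^j$ sets of diameter at most $12\sqrt T\,2^{-j/2}R$ in the metric of $X$. Dudley's bound yields

$$\mathbb E\sup_{\mathscr S}X\le C\sqrt T\,R\sum_{j\ge0}2^{-j/2}\{(j+1)\log\operatorname{card}S\}^{1/2}\le C\sqrt T\,\omega.\qquad\square$$

We shall treat constraints and penalties together. Let $J:\mathbb R^n\to[0,\infty]$ be convex and lower semicontinuous, with $J(g_0)<\infty$. A closed convex class corresponds to $J=0$ on $\mathscr G$ and $J=\infty$ elsewhere. For $R^2\ge J(g_0)$, define

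$$D(v)=\Psi(v)+J(g_0+v),\qquad K_R=\{v:\ D(v)\le R^2\},\qquad\omega(R)=w\big((K_R-K_R)\cap RB\big).$$

The sets $K_R$ are compact and convex and contain $0$. Let $\sigma$ be the vector of signs of the errors. It is uniformly distributed on $\{-1,1\}^n$.

LEMMA 3.2. *Let $0<\theta\le1$, $T\ge1$ and $R_0^2\ge T\vee J(g_0)$. Suppose that $C_0\sqrt T\,\omega(R)\le\theta R^2/8$ for all $R\ge R_0$. Then*

$$\mathbb E\sup_v\{\langle\sigma,[v]_T\rangle-2\theta D(v)\}\le C(\theta)R_0^2.$$

PROOF. By Jensen's inequality, conditionally on the signs of $z$, the left side is at most

$$\sqrt{\pi/2}\ \mathbb E\sup_v\{\langle z,[v]_T\rangle-\theta D(v)\}.$$

Let $R_j=2^jR_0$, and let $Z_j\ge0$ be the supremum of $\langle z,[v]_T\rangle$ over $K_{R_j}$. The supremum in the display is at most

$$Z_0+\sum_{j\ge1}(Z_j-\theta R_j^2/4)_+.$$

Lemma 3.1 gives $\mathbb EZ_j\le\theta R_j^2/8$. By (6), $Z_j$ is a $\sqrt T R_j$-Lipschitz function of $z$. Therefore

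$$\mathbb E(Z_j-\theta R_j^2/4)_+\le\int_{\theta R_j^2/8}^\infty\exp\Big[-\frac{x^2}{2TR_j^2}\Big]dx\le\frac{8T}\theta\exp\Big[-\frac{\theta^24^j}{128}\Big].$$

Summation over $j$ completes the proof. □

**4. Rates of convergence for least absolute deviations estimators.** From now on $\hat g$ minimizes $|y-g|_1+J(g)$. The minimizers form a nonempty compact convex set, and we take the one of smallest Euclidean norm.

A regression quantile does not change when a response is moved without crossing the fit [Koenker and Bassett (1978)]. We need the following form of this property.

LEMMA 4.1. *Let $h=\hat g-g_0$. Fix $k$ and all $\varepsilon_i$ with $i\ne k$. There is a closed interval $I$ such that, for every value of $\varepsilon_k$, $h_k$ is the point of $I$ nearest to $\varepsilon_k$.*

PROOF. First add $\gamma|g|^2$ to the criterion, with $\gamma>0$. Let $p(t)$ be the minimum of all terms other than $|y_k-g_k|$, subject to $(g-g_0)_k=t$. The function $p$ is strongly convex and lower semicontinuous. Let $a$ minimize $p(t)+t$ and let $a'$ minimize $p(t)-t$. Then $a\le a'$, and $|\varepsilon_k-t|+p(t)$ is minimized at the point of $[a,a']$ nearest to $\varepsilon_k$.

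As $\gamma\downarrow0$, the minimizer of the modified criterion converges to $\hat g$. Pass to a subsequence along which $a$ and $a'$ converge in $[-\infty,\infty]$. □

THEOREM 4.2. *There are constants $\eta\in(0,1]$ and $C$, depending only on $\kappa$, with the following property. Let $1\le H\le\infty$, and let $b$ be a bound for $|v|_\infty$ on $\{D\le H\}$; the choice $b=H$ is always permitted. Suppose that $\mu=\mu(b)$ is finite, that $R_0^2\ge\mu\vee J(g_0)$, and that*

$$\sqrt\mu\,\omega(R)\le\eta R^2\qquad\text{for all }R\ge R_0. \tag{7}$$

*Then*

$$\mathbb E\min\{\Psi(\hat g-g_0)+J(\hat g),\,H\}\le CR_0^2.$$

PROOF. The choice $b=H$ is permitted by (6). The assertion is trivial for $H\le R_0^2$, and the case $H=\infty$ follows by monotone convergence. So let $R_0^2<H<\infty$.

*Localization.* Let $g_0+h$ be the estimator computed under the additional convex constraint $D(g-g_0)\le H$. Suppose that $D(h)<H$ and $g_0+h\neq\hat g$. A small step toward $\hat g$ is then feasible. It either lowers the criterion, or keeps it fixed and lowers the norm, and both are impossible. Hence

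$$\min\{D(\hat g-g_0),H\}\le D(h)\le H,$$

and it suffices to bound $\mathbb ED(h)$.

*One observation at a time.* Let $t_k$ be the value that $h_k$ takes when $\varepsilon_k$ is replaced by $0$. It is independent of $\varepsilon_k$. Lemma 4.1 applies to the constrained estimator and shows that

$$|t_k|\le|h_k|,\qquad \sigma_k(h_k-t_k)=|h_k-t_k|\le\min(|\varepsilon_k|,|h_k|)\le\min(|\varepsilon_k|,b). \tag{8}$$

Put $\ell(e,t)=|e-t|-|e|$. For fixed $t>0$, condition (1) gives

$$\mathbb E\ell(\varepsilon_k,t)=2\int_0^t\mathbb P(0<\varepsilon_k\le s)\,ds\ge\kappa\psi(t),$$

and the same bound holds for $t<0$. Since $\ell$ is 1-Lipschitz in $t$ and $\psi$ is 2-Lipschitz,

$$\mathbb E\ell(\varepsilon_k,h_k)\ge\kappa\,\mathbb E\psi(t_k)-\mathbb E|h_k-t_k|\ge\kappa\,\mathbb E\psi(h_k)-2\,\mathbb E|h_k-t_k|.$$

Comparison with $g_0$ gives $\sum_k\ell(\varepsilon_k,h_k)+J(g_0+h)\le J(g_0)$. Thus

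$$\kappa\,\mathbb ED(h)\le J(g_0)+2\sum_k\mathbb E|h_k-t_k|. \tag{9}$$

*Averaging over the sizes of the errors.* Define

$$\bar h=\mathbb E(h\mid\sigma),\qquad\bar t_k=\mathbb E(t_k\mid\sigma),\qquad u_k=\mathbb E(|h_k-t_k|\mid\sigma).$$

Then $\bar t_k$ is independent of $\sigma_k$. By (8), $\bar h_k=\bar t_k+\sigma_ku_k$ and $0\le u_k\le2\mu$.

Let $T=(2+16/\kappa)\mu$. Clipping is monotone, and it affects neither $\bar h_k$ nor $\bar t_k$ when $|\bar t_k|\le16\mu/\kappa$. Therefore

$$\mathbb E\,\sigma_k[\bar h_k]_T=\mathbb E\,\sigma_k\big([\bar h_k]_T-[\bar t_k]_T\big)\ge\mathbb Eu_k-2\mu\,\mathbb P(|\bar t_k|>16\mu/\kappa).$$

By Markov's inequality, Jensen's inequality and (8),

$$2\mu\,\mathbb P(|\bar t_k|>16\mu/\kappa)\le\frac\kappa8\,\mathbb E\psi(\bar t_k)\le\frac\kappa8\,\mathbb E\psi(h_k).$$

Summing over $k$, we get

$$\sum_k\mathbb E|h_k-t_k|\le\mathbb E\langle\sigma,[\bar h]_T\rangle+\frac\kappa8\,\mathbb ED(h). \tag{10}$$

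*Conclusion.* Apply Lemma 3.2 with $\theta=\kappa/16$ and with $R_0$ multiplied by $(2+16/\kappa)^{1/2}$. Its hypothesis follows from (7) if $\eta$ is small enough. As $D$ is convex, $\mathbb ED(\bar h)\le\mathbb ED(h)$. Hence

$$\mathbb E\langle\sigma,[\bar h]_T\rangle\le\frac\kappa8\,\mathbb ED(h)+CR_0^2.$$

Together with (9) and (10), this gives $\kappa\,\mathbb ED(h)\le\frac\kappa2\mathbb ED(h)+CR_0^2$. □

In the rest of this section the estimator is taken over a closed convex class $\mathscr G$.

COROLLARY 4.3. *Under* (3), *inequality* (4) *holds for all $g_0\in\mathscr G$. It remains true with $\mu(b)$ in place of $\mu(H)$.*

PROOF. The set $\mathscr G-\mathscr G$ is convex and contains $0$, so $\omega(R)\le rR$ for $R\ge r$. Take $R_0=r\sqrt\mu/\eta$. □

In particular, $\mathbb P\{\Psi(\hat g-g_0)\ge H\}\le Cr^2\mu(H)/H$. Suppose that $\max_k\mathbb P(|\varepsilon_k|>t)=\mathscr O(t^{-\alpha})$. Then $\Psi(\hat g-g_0)$ is $\mathscr O_p(r^2)$ for $\alpha>1$, $\mathscr O_p(r^2\log 2r)$ for $\alpha=1$, and $\mathscr O_p(r^{2/\alpha})$ for $\alpha<1$.

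REMARK. For identically distributed errors, (4) is sharp whatever their distribution. Take $\mathscr G=\mathbb R^d\times\{0\}$, so that $r^2=d$ and $\Psi(\hat g-g_0)=\sum_{k\le d}\psi(\varepsilon_k)$. For $a_k\in[0,1]$ we have $\min(\sum a_k,1)\ge1-\prod(1-a_k)$. It follows that

$$\mathbb E\min\{\Psi(\hat g-g_0),H\}\ge(1-e^{-1})\min\big\{H,\ d\,\mathbb E\min(\psi(\varepsilon_1),H)\big\}\ge c\min\{H,d\mu(H)\},$$

where $c>0$ depends only on the distribution. By the law of large numbers, the same class shows that $\mathbb E|\varepsilon_1|<\infty$ is necessary for the order $\mathscr O_p(r^2)$ to hold on all convex classes.

The next hypothesis is van de Geer's condition (11) for least squares, made locally uniform in the center of the ball.

COROLLARY 4.4. *Let $\mathbb E|\varepsilon_k|$ be uniformly bounded, and let $n^{-1/2}\le\delta_n\le1$. Write $R=L\sqrt n\,\delta_n$, and suppose that*

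$$\lim_{L\to\infty}\ \sup_n\ \frac1R\int_0^1\Big[\sup_{g\in\mathscr G,\ \Psi(g-g_0)\le R^2}\log N\big(uR,\mathscr G\cap(g+RB)\big)\Big]^{1/2}du=0.$$

*Then $n^{-1}\mathbb E\Psi(\hat g-g_0)=\mathscr O(\delta_n^2)$ and $n^{-1}\mathbb E|\hat g-g_0|_1=\mathscr O(\delta_n)$.*

PROOF. By Lemma 2.2, (7) holds with $b=H=\infty$ and $R_0$ a fixed multiple of $\sqrt n\,\delta_n$. For the second assertion, Jensen's inequality gives $\psi(n^{-1}\mathbb E|v|_1)\le n^{-1}\mathbb E\Psi(v)$. □

The proviso (2) is needed only to pass from $\Psi$ to the $L_2$-norm.

COROLLARY 4.5. *Assume* (2) *and* (3), *with identically distributed errors.*

(i) *If $c_n\delta_n=\mathscr O(1)$, then $\|\hat g-g_0\|_n=\mathscr O_p(\delta_n)$.*

(ii) *If $\mathbb E|\varepsilon_1|<\infty$, then $\|\hat g-g_0\|_n=\mathscr O_p(\delta_n+c_n\delta_n^2)$ for arbitrary $c_n$.*

PROOF. We may assume $A\ge1$. Let $H=Ln\delta_n^2$ with $L\ge1$. If $v\in\mathscr G-g_0$ and $\Psi(v)\le H$, then (2) and (6) give

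$$|v|_\infty\le b:=2A+A^2Lc_n^2\delta_n^2,\qquad\|v\|_n^2\le bL\delta_n^2.$$

By Corollary 4.3, the probability that $\Psi(\hat g-g_0)>H$ is at most $C\mu(b)/L$. In both cases this tends to zero as $L\to\infty$, uniformly in $n$. In case (i) we use that $\mu(t)/t\to0$. □

**5. Examples.** In Lemma 5.1 the design points are arbitrary and $\mathbb E|\varepsilon_k|$ is uniformly bounded. Write $\mathscr R_n=n^{-1}\mathbb E\Psi(\hat g-g_0)$. For functions on $[0,1]$, let $I_m^2(g)=\int|g^{(m)}|^2$, $m\ge1$.

LEMMA 5.1. (i) *Linear functions. If $\mathscr G$ is a linear space of dimension $d$, then $\mathscr R_n\le Cd/n$.*

(ii) *Ellipsoids. Let $\mathscr G$ be an ellipsoid with semiaxes $a_j$ and any orientation, such as a ball in a reproducing kernel Hilbert space. If $r\ge1$ and $8\sum_j\min(a_j^2,r^2)\le r^4$, then $\mathscr R_n\le Cr^2/n$.*

(iii) *Smooth functions. If $\mathscr G=\{I_m\le M_n\}$ with $M_n\ge1$, then*

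$$\mathscr R_n\le Cn^{-2m/(2m+1)}M_n^{2/(2m+1)}.$$

(iv) *Smoothing splines. If $\hat g$ minimizes $n^{-1}|y-g|_1+\lambda_n^2I_m^2(g)$ with $0<\lambda_n\le1$, then*

$$\mathscr R_n\le C\{\lambda_n^2I_m^2(g_0)+n^{-1}\lambda_n^{-1/m}\}.$$

PROOF. (i) The left side of (3) is at most $r\sqrt d$.

(ii) In principal coordinates, each $v\in(\mathscr G-\mathscr G)\cap rB$ has $\sum_j v_j^2/\min(4a_j^2,r^2)\le2$. The Cauchy–Schwarz inequality gives (3).

(iii) A function with $I_m\le2M$ is a polynomial of degree less than $m$ plus a Taylor remainder. The remainders have $u$-entropy at most $C(M/u)^{1/m}$ for the supremum norm [Birman and Solomjak (1967)]. Project on the polynomials and on their orthogonal complement, and apply Dudley's bound to the second part. For $\mathscr G=\{I_m\le M\}$ this gives

$$w\big((\mathscr G-\mathscr G)\cap RB\big)\le\sqrt m\,R+C(\sqrt n\,M)^{1/(2m)}R^{1-1/(2m)}. \tag{11}$$

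So (3) holds with $r=C(\sqrt n\,M_n)^{1/(2m+1)}$.

(iv) Here $J(g)$ is $n\lambda_n^2$ times the least value of $I_m^2$ among the interpolants of $g$. Taking $M=R/(\sqrt n\,\lambda_n)$ in (11), we get $\omega(R)\le C\lambda_n^{-1/(2m)}R$. Apply Theorem 4.2. □

Condition (2) always holds with $c_n=\sqrt n$. Corollary 4.5(ii) then gives $\|\hat g-g_0\|_n=\mathscr O_p(\sqrt n\,\delta_n^2)$. This order is attained in both of the following cases. In each of them the errors are identically distributed, $\delta_n^2$ is of order $d/n$, and $d\to\infty$.

EXAMPLE 5.2. (i) *A linear space and skew errors.* Let $\mathscr G$ be given by $g_{d+1}=\frac12\sum_{k\le d}g_k$ and $g_k=0$ for $k>d+1$. The first $d+1$ residuals satisfy one linear equation, in which the last has the largest coefficient. So the first $d$ residuals vanish, and

$$(\hat g-g_0)_{d+1}=\tfrac12\sum_{k\le d}\varepsilon_k.$$

If $\mathbb E\varepsilon_1\ne0$, this is of order $d$. Bias from skew errors in high dimension was already discussed by Huber (1973).

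(ii) *A cone and Gaussian errors.* Place the cone of the Introduction in the first $d+1$ coordinates and set the others equal to zero. At $g_0=0$, the value $\hat g_1$ is of order $d$.

**6. Linear regression with symmetric errors.** In this section $\mathscr G$ is a linear space of dimension $d\ge1$. The errors are identically distributed and symmetric, with finite variance, and satisfy (1). The expected squared Euclidean error of least squares is $d\,\mathbb E\varepsilon_1^2$ for every design.

By Example 5.2, the squared error of LAD can be of order $d^2$ if either linearity or symmetry fails. When both hold, LAD is almost as good as least squares. Let $h=\hat g-g_0$, and let $h_{(1)}\ge h_{(2)}\ge\cdots$ be the ordered values of $|h_k|$.

THEOREM 6.1. *For each $\alpha>0$ there is a constant $C$, depending only on $\alpha$ and the error distribution, such that for all $n$, $\mathscr G$ and $g_0\in\mathscr G$, with probability at least $1-\alpha$,*

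$$\max_j\,j\,h_{(j)}^2\le Cd\log2d\qquad\text{and}\qquad\|\hat g-g_0\|_n^2\le\frac{Cd\log^22d}{n}.$$

PROOF. By Lemma 5.1(i), $\mathbb E\Psi(h)\le Cd$. Condition on all errors but $\varepsilon_k$, and consider the interval of Lemma 4.1. If it is contained in $[-1,1]$, then $|h_k|\le1$. Otherwise the conditional mean of $\psi(h_k)$ is at least $\frac12\mathbb E\min(\varepsilon_1^2,1)$. Therefore $\mathbb E\,\varepsilon_k^21\{|h_k|>1\}\le C\,\mathbb E\psi(h_k)$. It follows that

$$Q(v)=\Psi(v)+\sum_k\min(v_k^2,\varepsilon_k^2)$$

satisfies $\mathbb EQ(h)\le Cd$. Choose $\Lambda^2=Cd\ge1$ so that $\mathbb P\{Q(h)>\Lambda^2\}\le\alpha/2$.

Now condition on $|\varepsilon_1|,\dots,|\varepsilon_n|$. The signs $\sigma$ remain uniformly distributed, and $\mathscr A=\{v\in\mathscr G:\ Q(v)\le\Lambda^2\}$ is a fixed compact symmetric set. Let $I$ be the set of $k$ such that $|v_k|>1$ for some $v\in\mathscr A$. By (6), $|v|\le\Lambda^2$ on $\mathscr A$, so each $k\in I$ has leverage at least $\Lambda^{-4}$. The leverages add up to $d$, and hence $\operatorname{card}I\le d\Lambda^4$.

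For $\tau\in\{-1,0,1\}^n$ with support in $I$, define

$$F_\tau(v,\sigma)=\sum_{k:\,\tau_k=0}\ell(\sigma_k|\varepsilon_k|,v_k)+\langle\tau,v\rangle,\qquad G_\tau(\sigma)=\min_{v\in\mathscr A}F_\tau(v,\sigma).$$

For $e\ge0$ and $s=\pm1$ we have $\ell(se,t)=(|t|-e)_+-s[t]_e$. So $F_\tau(v,\cdot)$ is affine, with gradient of norm at most $\Lambda$ when $v\in\mathscr A$. Thus $G_\tau$ extends to a concave $\Lambda$-Lipschitz function. Such a function of independent signs deviates from its median by $x$ or more with probability at most $4\exp\{-x^2/(16\Lambda^2)\}$ [Talagrand (1996)]. Since $\sigma$ and $-\sigma$ have the same law,

$$\mathbb P\{G_\tau(\sigma)-G_\tau(-\sigma)\ge2x\}\le8\exp\{-x^2/(16\Lambda^2)\}.$$

At most $(2d\Lambda^4)^j$ vectors $\tau$ have $j$ nonzero entries. Hence, with probability at least $1-\alpha/2$,

$$G_\tau(\sigma)-G_\tau(-\sigma)\le C\big(|\tau|_1\,d\log2d\big)^{1/2}\qquad\text{for all }\tau. \tag{12}$$

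Suppose that (12) holds and that $h\in\mathscr A$. Call $k$ an *overshoot* if $|h_k|>1\vee|\varepsilon_k|$. Let $\tau_k=\operatorname{sgn}h_k$ at the $j$ largest overshoots and $\tau_k=0$ elsewhere. Near $h$, the function $F_\tau(\cdot,\sigma)$ differs from the LAD criterion by a constant. So $h$ is a local minimizer of this convex function on $\mathscr G$, hence a global one, and $G_\tau(\sigma)=F_\tau(h,\sigma)$. On the other hand,

$$G_\tau(-\sigma)\le F_\tau(-h,-\sigma)=F_\tau(h,\sigma)-2\langle\tau,h\rangle.$$

By (12), $\langle\tau,h\rangle\le C(jd\log2d)^{1/2}$. Thus $h_k^2\le Cd(\log2d)/j$ at the $j$th largest overshoot.

There are at most $\Psi(h)\le\Lambda^2$ overshoots, and the sum of $h_k^2$ over all other $k$ is at most $Q(h)\le\Lambda^2$. Both assertions follow. □

The first bound is sharp. In particular, LAD is not within a constant factor of least squares on all designs, even for Gaussian errors.

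THEOREM 6.2. *There is a constant $c>0$, depending only on the error distribution, with the following property. For all $n\ge2d$ there is a $d$-dimensional space $\mathscr G\subset\mathbb R^n$ on which every LAD solution satisfies*

$$|\hat g-g_0|_\infty^2\ge c\,d\log d,$$

*with probability tending to one as $d\to\infty$.*

PROOF. *The design.* For even $p\ge4$, put

$$q=32^p,\qquad\beta=p^{-2},\qquad\rho=p(1+2\beta)/12.$$

For $v\in\{\pm\beta,\pm1\}^p$, let $c(v)=2\rho+\frac12\sum_i(|v_i|-\beta)$. Let $\Sigma$ be the set of $a\in\{-1,1\}^p$ with $a_1=1$. Form a matrix $U$, with rows indexed by $\{1,\dots,p\}\cup\Sigma$, from the following columns:

- $q$ copies of $(e_i,0)$, for each $i\le p$;
- $(v,e_{\operatorname{sgn}v})/c(v)$, for each $v$ with $v_1>0$;
- $(0,e_a)/\rho$, for each $a\in\Sigma$.

Here $e_i$ and $e_a$ are unit coordinate vectors. Let $\mathscr G$ be the kernel of $U$. Its dimension is $d_p=pq-p+4^p/2$.

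Write $\varepsilon=\varepsilon^0+\varepsilon'$, where $\varepsilon^0$ is the part belonging to columns of the first kind. Then $U\varepsilon^0=(\zeta,0)$, and the $\zeta_i$ are independent sums of $q$ errors. Let

$$W=\min\{|x|_1:\ Ux=(\zeta,0)\}.$$

If $g_0+h$ is any LAD solution, then $x=\varepsilon^0-h$ is feasible for this problem, and the triangle inequality gives

$$|x|_1\le W+2|\varepsilon'|_1. \tag{13}$$

Let $I$ index the $p/2$ largest $|\zeta_i|$, and let $t^*=|\zeta_j|$, $j\notin I$, be the largest remaining value. Put $\xi_i=\operatorname{sgn}\zeta_i$ for $i\in I$ and $\xi_i=\frac12\operatorname{sgn}\zeta_i$ otherwise. Assume for the moment that

$$\min_i|\zeta_i|\ge\beta t^*>0. \tag{14}$$

Let $a^*\in\Sigma$ be equal to $\pm\operatorname{sgn}\zeta$. We shall prove that every feasible $x$ satisfies

$$|x|_1\ge\langle\xi,\zeta\rangle+\beta\big(t^*-|x_{a^*}|/\rho\big),\qquad\text{and that}\qquad W\le\langle\xi,\zeta\rangle. \tag{15}$$

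*The lower bound in* (15). For $v_1>0$, put $\pi_v=(x_v)_+/c(v)$ and $\pi_{-v}=(-x_v)_+/c(v)$. Let $t=\sum_v\pi_v$ and $f=\sum_v\pi_vv$. Let $P(a)$ be the total weight of the $v$ with $\operatorname{sgn}v=a$. The equation $Ux=(\zeta,0)$ gives $|x_a|=\rho|P(a)-P(-a)|$ and

$$|x|_1\ge|\zeta-f|_1+\sum_v\pi_vc(v)+\rho\sum_{a\in\Sigma}|P(a)-P(-a)|. \tag{16}$$

Write $c(v)=2\rho+\langle\xi,v\rangle-\gamma(v)$, where

$$\gamma(v)=\sum_i\big(\xi_iv_i-\tfrac12|v_i|+\tfrac12\beta\big).$$

If $v_i$ has the sign of $\zeta_i$, the $i$th term equals $(|v_i|+\beta)/2$ for $i\in I$ and $\beta/2$ for $i\notin I$. Otherwise it is at most $-\beta/2$. Note that $p/4+p\beta/2=3\rho$. So the maximum $\Gamma(a)$ of $\gamma$ over vectors with sign pattern $a$ satisfies

$$\Gamma(a)\le3\rho-\beta\,1\{a\ne\operatorname{sgn}\zeta\},\qquad\Gamma(a)+\Gamma(-a)\le3\rho.$$

Consider a pair $\pm a$, labelled so that $P=P(a)\ge P'=P(-a)$. Apart from the terms $\pi_v\langle\xi,v\rangle$, its contribution to the last two sums in (16) is at least

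$$(P-P')\{3\rho-\Gamma(a)\}+P'\{4\rho-\Gamma(a)-\Gamma(-a)\}\ge\beta\big[P+P'-(P-P')1\{a=\operatorname{sgn}\zeta\}\big],$$

because $\rho\ge2\beta$. These two sums therefore add up to at least $\langle\xi,f\rangle+\beta(t-|x_{a^*}|/\rho)$. Also $|f_j|\le t$, so

$$|\zeta-f|_1\ge\langle\xi,\zeta-f\rangle+\tfrac12|\zeta_j-f_j|\ge\langle\xi,\zeta-f\rangle+\beta(t^*-t).$$

Adding the two estimates proves the first part of (15).

*The upper bound in* (15). By (14), there is a random vector with the signs of $\zeta$ whose $i$th coordinate has modulus in $\{\beta,1\}$ and mean modulus $\min(|\zeta_i|/t^*,1)$. Let $\pi$ be $t^*$ times its law. Complete it to a feasible $x$ by placing $\zeta_i-f_i$ on one copy of $(e_i,0)$ and $\pm\rho t^*$ on the column of $a^*$.

On the support of $\pi$ we have $\gamma=3\rho$. Moreover $|\zeta-f|_1=\langle\xi,\zeta-f\rangle$. Hence

$$|x|_1=\langle\xi,\zeta-f\rangle+\big(\langle\xi,f\rangle-\rho t^*\big)+\rho t^*=\langle\xi,\zeta\rangle.$$

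*Conclusion.* For $x=\varepsilon^0-h$ we have $x_{a^*}=-h_{a^*}$. By (13) and (15),

$$|h_{a^*}|\ge\rho\,\big(t^*-2p^2|\varepsilon'|_1\big).$$

By the central limit theorem and the law of large numbers, $t^*/\sqrt q$ converges in probability to a positive constant as $p\to\infty$. Further, $p^2|\varepsilon'|_1=\mathscr O_p(p^24^p)$, which is of smaller order than $\sqrt q$. The Kolmogorov–Rogozin inequality gives $\mathbb P(|\zeta_i|\le s)\le C(1+s)/\sqrt q$ [see Petrov (1995)]. So (14) fails with probability at most $o(1)+Cp(\beta+q^{-1/2})$, which tends to zero. Thus, with probability tending to one,

$$h_{a^*}^2\ge cp^2q\ge c'd_p\log d_p.$$

For general $d$, take the largest even $p$ with $d_p\le d$, so that $d/d_p$ is bounded. Append $d-d_p$ unrestricted coordinates. This uses $d+p+2^{p-1}\le2d$ coordinates in all, and we let $\mathscr G$ vanish on the remaining ones. □

**7. Concluding remarks.** The work closest to Theorem 4.2 is Madrid Padilla and Chatterjee (2022), from which we have taken the idea of measuring the error in a loss of Huber's type. They bound it, without moment conditions, through the Rademacher width of a ball for that loss, and then evaluate this width for particular classes. That width is not controlled by (3). For $\mathscr G=\mathbb R^d\times\{0\}$, the ball $\{\Psi\le R^2\}$ has Rademacher width at least $R^2/2$ for every $R$. The averaging and clipping steps remove this obstacle, at the necessary price of the factor $\mu(H)$.

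For fixed $d$, consistency without a leverage condition goes back to Zhao, Rao and Chen (1993). Li and Neykov (2026) relate local entropy to minimax rates under heavy tails. Baraud (2026) gives a heteroscedastic example in which least squares converges and a robust $\ell_1$-procedure does not.

Several points remain open. For the squared $L_2$-error, Theorems 6.1 and 6.2 place the worst ratio of LAD to least squares between $\log d$ and $\log^2d$. We expect $\log d$ to be the true order, but have not proved it. Lemma 4.1 uses a rule for breaking ties that does not depend on the responses, and we do not know whether Theorem 4.2 holds for every selection of a minimizer. Finally, (3) is a sufficient condition for a least squares rate, and on some classes least squares does better than it indicates [see Prasadan and Neykov (2024)]. For nonlinear classes our comparison is with the rate that width and entropy calculations provide, not with the exact risk.

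REFERENCES

ARTSTEIN, S., MILMAN, V. and SZAREK, S. J. (2004). Duality of metric entropy. *Ann. of Math.* **159** 1313–1328.

BARAUD, Y. (2026). Isotonic least squares is robust to heteroscedasticity, unimodal least squares is not. arXiv:2611.17082.

BELLONI, A., CHERNOZHUKOV, V., CHETVERIKOV, D. and FERNÁNDEZ-VAL, I. (2019). Conditional quantile processes based on series or many regressors. *J. Econometrics* **213** 4–29.

BIRMAN, M. Š. and SOLOMJAK, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Math. USSR-Sb.* **2** 295–317.

CHATTERJEE, S. (2014). A new perspective on least squares under convex constraint. *Ann. Statist.* **42** 2340–2381.

CHINOT, G., LECUÉ, G. and LERASLE, M. (2020). Robust statistical learning with Lipschitz and convex loss functions. *Probab. Theory Related Fields* **176** 897–940.

D'ORSI, T., NOVIKOV, G. and STEURER, D. (2021). Consistent regression when oblivious outliers overwhelm. *Proc. Mach. Learn. Res.* **139** 2297–2306.

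HE, X. and SHAO, Q.-M. (2000). On parameters of increasing dimensions. *J. Multivariate Anal.* **73** 120–135.

HUBER, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo. *Ann. Statist.* **1** 799–821.

KOENKER, R. and BASSETT, G. (1978). Regression quantiles. *Econometrica* **46** 33–50.

LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

LI, Y. and NEYKOV, M. (2026). Minimaxity in robust nonparametric regression: From heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.

MADRID PADILLA, O. H. and CHATTERJEE, S. (2022). Risk bounds for quantile trend filtering. *Biometrika* **109** 751–768.

PETROV, V. V. (1995). *Limit Theorems of Probability Theory.* Oxford Univ. Press.

POLLARD, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7** 186–199.

PRASADAN, A. and NEYKOV, M. (2024). Some facts about the optimality of the LSE in the Gaussian sequence model with convex constraint. arXiv:2406.05911.

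RUZSA, I. Z. (1999). An analog of Freiman's theorem in groups. *Astérisque* **258** 323–326.

TALAGRAND, M. (1996). A new look at independence. *Ann. Probab.* **24** 1–34.

VAN DE GEER, S. (1990). Estimating a regression function. *Ann. Statist.* **18** 907–924.

ZHAO, L. C., RAO, C. R. and CHEN, X. R. (1993). A note on the consistency of M-estimates in linear models. In *Stochastic Processes: A Festschrift in Honour of Gopinath Kallianpur* 359–367. Springer, New York.
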